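# The Speed-Up of Cooperative Bandits on Every Directed Graph, up to Logarithms, and a Polynomial Price of Full Decentralization

Claude

*Autonomous unpublished manuscript*

**Abstract—** This paper studies homogeneous cooperative bandits over a fixed directed graph of $N$ agents that need not be strongly connected. An agent has speed-up $u$ if its regret is at most $H/u$ plus an instance-independent remainder, where $H$ is the sum of the inverse gaps. We assume independent bounded rewards, a unique best arm, unrestricted messages, and a known horizon that is at least polynomially large. We then determine, up to logarithmic factors, which speed-ups are achievable, for every graph, every number of arms, and all agents jointly. The answer is a fractional packing condition on the reachability relation. The matching algorithm uses the labeled graph and a common random seed. Up to logarithmic factors, a fully decentralized version loses at most a factor $N^{1/9}$, and a polynomial loss is unavoidable: on some graphs speed-up $N^{3/4}$ is achievable, while no fully decentralized algorithm exceeds $N^{2/3}$.

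## I. Introduction

In the stochastic multi-armed bandit problem, a learner repeatedly chooses among arms with unknown mean rewards. Its regret is governed by the sum of the inverse gaps between the best arm and the others [1], [2]. When $N$ agents face the same arms and exchange messages, each may hope to divide its regret by as much as $N$.

Zhu and Liu [3] pursue this goal on directed graphs, requiring that no agent use network-wide information. On strongly connected graphs they divide the leading regret term by the largest neighborhood size $l_{\max}$. They leave open the case of weakly connected graphs and the removal of out-neighbor awareness.

This paper addresses two questions behind theirs. What is an arbitrary directed graph worth to each of its agents? Can that value be obtained without network-wide information?

### A. Problem Formulation

The agents are the vertices of a directed graph $\mathbb G=(\mathcal V,\mathcal E)$ with $|\mathcal V|=N$. Let $\mathcal N_j$ consist of $j$ and its in-neighbors. The set $\mathcal A_j$ of *ancestors* of $j$ consists of $j$ and all agents with a directed path to $j$. Put $N_j=|\mathcal A_j|$.

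There are $M\ge2$ arms and a known horizon $T\ge 2$. In each round, every agent pulls an arm, observes a reward, and sends its out-neighbors a message of any size, which arrives before the next round. Rewards lie in $[0,1]$ and are independent across agents, arms and rounds. Arm $k$ has the same mean $\mu_k$ for all agents, although its distribution may depend on the agent.

We assume a unique best arm. For the analysis, order the arms so that $\mu_1>\mu_2\ge\dots\ge\mu_M$, and set
$$\Delta_k=\mu_1-\mu_k,\qquad H=\sum_{k\ge2}\frac1{\Delta_k},\qquad R_i(T)=\mathbf E\sum_{t=1}^T\Delta_{a_i(t)},$$
where $a_i(t)$ is the arm pulled by agent $i$ in round $t$. An algorithm gives agent $i$ **speed-up $u$ with remainder $B$** if, on every instance with $M$ arms,
$$R_i(T)\le H/u+B. \tag{1}$$
UCB1 has $u=1/(8\ln T)$ and $B=O(M)$ [2]. The bound in [3] has this form with $u$ of order $l_{\max}/\ln T$.

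A general algorithm may depend on the labeled graph and on a random seed common to all agents. An algorithm is **fully decentralized** if all agents run one program, which uses only $M$, $T$, private coins, and the agent's own degrees, rewards and received messages.

Throughout, $\log$ has base 2 and $L=\lceil\log T\rceil$. The letter $C$ denotes a sufficiently large absolute constant, which may change between occurrences.

### B. Related Work

On connected undirected graphs, consensus algorithms achieve a linear speed-up for the average regret [4], [5]. Barnea, Lancewicki and Mansour [6] obtain it for every agent, with a remainder independent of the graph. The results for directed graphs in [3], [7], [8] assume strong connectivity.

Jung, Kannan and Lutz [9] show that an agent observing a self-reliant learner can have bounded regret on each fixed instance. The coefficient of $\log T$ can therefore vanish on a weakly connected graph. This is why we use the uniform guarantee (1).

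The closest techniques come from collaborative learning with few communication rounds. Hillel et al. [10] show that one round gives speed-up $\sqrt N$ for best-arm identification. Tao, Zhang and Zhou [11] treat more rounds, and Karpov and Zhang [12] treat group regret. These works restrict the number of rounds of all-to-all communication, whereas we restrict who can hear whom.

We borrow random sublists of arms from [10], arm elimination from [13], and the flooding of samples and eliminations from [6]. Our converse uses a multiscale family of arms, as in [11], and a truncated change of measure, as in [1], [12].

### C. Contribution

We introduce a graph parameter $\sigma_i$ and prove the following in the model above. All statements hold up to logarithmic factors, and the impossibility results require a polynomially large horizon.

1. The optimal speed-up of agent $i$ is $\sigma_i$, on every directed graph and for every number of arms. The same packing condition determines which speed-ups different agents can have simultaneously (Theorems 1 and 2).
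2. One fully decentralized algorithm, which does not use out-degrees, gives every agent speed-up at least $\sigma_i/N_i^{1/9}$. On strongly connected graphs it gives speed-up $N$ (Theorem 3).
3. On some weakly connected graphs, with about $N^{1/3}$ arms, every fully decentralized algorithm loses a factor $N^{1/12}$ (Theorem 4).

To our knowledge, this is the first characterization of the guarantee (1) on arbitrary directed graphs. Our algorithms use longer messages and lose more logarithmic factors than that of [3], so they do not improve its asymptotic constant.

## II. Algorithm

### A. Technical Challenges

In a strongly connected graph, all agents eventually learn which arms deserve attention. With one-way links, an upstream agent must decide where to spend its pulls without hearing from those it helps.

The following heuristic motivates our definitions. Suppose the gaps are $\Delta,2\Delta,3\Delta,\dots$, so that $H\approx1/\Delta$. To have speed-up $s$, an agent must find the best arm within about $1/(s\Delta^2)$ rounds. This takes the full effort of about $s$ of its ancestors on that arm.

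An agent that sees only $x$ agents making this effort knows the arm's mean to within $\Delta\sqrt{s/x}$. It confuses the arm with about $\min\{M,\sqrt{s/x}\}$ others, and it cannot devote itself to all of them. The task is to assign a team of agents to each arm so that no agent is overloaded.

### B. Algorithm Design

**Teams and loads:** For $s>0$ and $x\ge0$, define
$$\phi_s(x)=\min\Big\{M,\sqrt{s/\max\{x,1\}}\Big\}.$$
A *team* is a random set $Q\subseteq\mathcal V$. Write $x_j(Q)=|Q\cap\mathcal A_j|$. The *$s$-load* of $Q$ at agent $j$ is
$$\mathbf E\big[\mathbb 1(j\in Q)\,\phi_s(x_j(Q))\big].$$
Since $\phi_s$ is nonincreasing, the load of a union of teams is at most the sum of their loads.

**Designs:** A team is an *$s$-design* if its $s$-load is at most 1 at every agent. It *serves* agent $i$ if $\mathbf P(x_i(Q)\ge s)\ge1/2$. Define
$$\sigma_i=\max\{s:\text{some } s\text{-design serves } i\}. \tag{2}$$
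For fixed $s$, these conditions are linear in the law of $Q$, and they remain true when $s$ decreases. The maximum exists by compactness. The team $Q=\mathcal V$ is a 1-design serving every agent, so $1\le\sigma_i\le N_i$.

**Uncoordinated teams:** For $p\in[0,1]^{\mathcal V}$, write $p(\mathcal A)=\sum_{l\in\mathcal A}p_l$. The counterpart of (2) for agents that join a team independently is
$$\tau_i=\max\big\{s:\text{some } p \text{ has } p_j\phi_s(p(\mathcal A_j))\le1 \text{ for all } j, \text{ and } p(\mathcal A_i)\ge s\big\}. \tag{3}$$
Taking $p\equiv1$ shows that $\tau_i\ge1$.

**Local lists:** Each agent holds $L+1$ subsets of the arms, called lists and indexed by $a=0,\dots,L$. They are drawn before the first round in one of two ways.

- *Coordinated lists.* A $2^a$-design is fixed for each $a$, with $Q=\mathcal V$ for $a=0$. For each arm and each $a$, the common seed generates $3L$ independent copies of that design. An agent puts the arm on its list $a$ if it belongs to at least one copy.
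- *Private lists.* Each agent puts each arm on its list $a$ independently, with probability $1-(1-2^{-a})^{3L}$.

**Local records:** Each agent draws a uniform tag from $\{1,\dots,T^5\}$. It records each of its pulls as (tag, round, arm, reward), so that duplicates can be discarded. At the start of round $t$, let $n_{j,k}(t)$ be the number of records of arm $k$ held by agent $j$, and let $\bar x_{j,k}(t)$ be their average reward.

**Local confidence bounds:** Starting from $U_{j,k}(M)=\infty$ and $b_j(M)=-\infty$, for $t>M$ set
$$U_{j,k}(t)=\min\Big\{\bar x_{j,k}(t)+2\sqrt{L/n_{j,k}(t)},\ \min_{l\in\mathcal N_j}U_{l,k}(t-1)\Big\}, \tag{4}$$
$$b_j(t)=\max\Big\{\max_k\Big(\bar x_{j,k}(t)-2\sqrt{L/n_{j,k}(t)}\Big),\ \max_{l\in\mathcal N_j}b_l(t-1)\Big\}. \tag{5}$$
Arm $k$ is *active* at $j$ if $U_{j,k}(t)\ge b_j(t)$.

The algorithm, called **List-UCB**, runs as follows.

**Initialization:** In rounds $1,\dots,M$, each agent pulls every arm once and forwards all records it holds.

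**Iteration:** In each round $t>M$, agent $j$ takes three steps.

1) **Updating:** It merges the received records and computes (4) and (5).

2) **Decision Making:** It moves to the next pair $(a,h)$ in a fixed cyclic order of $\{0,\dots,L\}\times\{1,\dots,L\}$. An arm is *eligible* if it is active, is on list $a$, and has been pulled by $j$ itself fewer than $2^h$ times.

   a) If some arm is eligible, $j$ pulls an eligible arm with the largest $U_{j,k}(t)$.

   b) Otherwise $j$ pulls any active arm, or any arm if none is active.

3) **Transmitting:** It sends its records and confidence bounds to its out-neighbors.

With private lists, List-UCB is fully decentralized.

### C. Main Results

**Theorem 1 (Achievability):** Run List-UCB with coordinated lists on any directed graph. Let $s_i$ be the largest $2^a$ whose design serves agent $i$. Then every agent $i$ satisfies
$$R_i(T)\le C\Big(\frac{L^5H}{s_i}+M+LN_i\Big). \tag{6}$$

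**Theorem 2 (Converse):** Let $u,B\ge1$ and
$$T\ge600\,uM^2B^2\log M. \tag{7}$$
Suppose that some algorithm on a directed graph gives every agent of a set $\mathcal I$ speed-up $u$ with remainder $B$, even if only on Bernoulli instances. Then, for $s=u/(C\log^3M)$, a single $s$-design serves all agents of $\mathcal I$.

Thus, up to logarithmic factors and for large horizons, a vector of speed-ups $(u_i)$ is achievable exactly when, for each power of two $s$, one $s$-design serves all agents with $u_i\ge s$. For a single agent this reads as follows.

**Corollary 1:** Suppose that $B\ge C(M+NL)$ and $T\ge CNM^2B^2\log^4M$. The best speed-up with remainder $B$ that any algorithm can give agent $i$ lies between
$$\frac{\sigma_i}{CL^5}\qquad\text{and}\qquad C\sigma_i\log^3M.$$

The parameter can be evaluated on natural families of graphs.

**Proposition 1:**

a) If $\mathcal A_i$ induces a strongly connected graph, then $\sigma_i=\tau_i=N_i$.

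b) Let $M\ge\sqrt{N_i}$. Suppose $\mathcal A_i\setminus\{i\}$ consists of strongly connected components of sizes $c_1,\dots,c_m$, none of which has an incoming edge. Then $W/4\le\sigma_i\le4W$, where $W=(\sum_h c_h^{3/2})^{2/3}$.

c) Let $M\ge\sqrt{N_i}$. Suppose $\mathbb G$ is acyclic and the longest path ending at $i$ has $D\ge1$ edges. Put $\gamma=1-1/(2^{D+1}-1)$. Then $\sigma_i\le(5DN_i)^\gamma$. Conversely, $\sigma_i\ge n^\gamma/C$ if there are $D$ layers of $n$ agents, each agent hears the whole preceding layer, and $i$ hears the last layer.

By part c), with many arms an acyclic network needs depth about $\log\log N$ to give a nearly linear speed-up, and this depth suffices. The exponents resemble those of batched bandits [14].

We now turn to full decentralization.

**Theorem 3:** Run List-UCB with private lists on any directed graph. Then every agent $i$ satisfies (6) with $\tau_i$ in place of $s_i$. Moreover,
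$$\tau_i/192\ \le\ \sigma_i\ \le\ 2\min\{N_i^{1/9},M^{1/3}\}\,\tau_i. \tag{8}$$

To show that a polynomial loss is necessary, let $M=n^4$ for an integer $n\ge2$. The *block graph* has $M^3$ sources, $M^3$ relays and one sink, so $N=2M^3+1$. The sources are partitioned into $M^2$ numbered blocks of size $M$, and each block has its own $M$ relays. Sources hear nobody, each relay hears the sources of its block, and the sink hears all relays.

**Theorem 4:** The sink $i$ of the block graph has $\sigma_i\ge M^{9/4}$. Now consider any algorithm in which the rules of the sources do not depend on the partition. If it gives the sink speed-up $u\ge1$ with remainder $B\ge1$ under every partition, and (7) holds, then
$$u\le CM^2\log^4M.$$

**Remark 1:** Theorem 4 covers every fully decentralized algorithm. It still applies if the agents have identifiers, share a seed, and know the unlabeled graph. Take $T=M^{12}$ and $B=CN\log N$, with $M$ large. Up to powers of $\log N$, coordinated lists then give speed-up $N^{3/4}$, while the best fully decentralized speed-up is $N^{2/3}$. The latter is attained, since $p\equiv1/M$ gives $\tau_i\ge N/M$. □

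Even complete knowledge of the graph does not allow all agents to be optimal at once.

**Corollary 2:** For $M=n^4$, there is a graph with a set of agents, each having $N_i=2M^3+1$ and $\sigma_i\ge M^{9/4}$, with the following property. If any algorithm gives all of them speed-up $u\ge1$ with remainder $B\ge1$, and (7) holds, then $u\le CM^2\log^4M$.

## III. Analysis

### A. Preliminary Results

**Lemma 1 (Hoeffding [15]):**

a) Let $\xi_1,\xi_2,\dots$ be martingale differences in a fixed interval of length $c$. For $z>0$,
$$\mathbf P\Big(\max_{h\le n}(\xi_1+\dots+\xi_h)\ge z\Big)\le e^{-2z^2/(nc^2)}.$$

b) Let $Z$ be a sum of independent $[0,1]$-valued variables, or the sum of a uniform sample without replacement from numbers in $[0,1]$. Then $\mathbf Ee^Z\le e^{(e-1)\mathbf EZ}$, and hence $\mathbf P(Z\ge2\mathbf EZ+z)\le e^{-z}$.

**Lemma 2:** Let $Q$ contain each agent $j$ independently with probability $p_j$. Its $s$-load at $j$ is at most $p_j\phi_{2s}(p(\mathcal A_j))$. If $p(\mathcal A_i)\ge2s\ge8$, then $\mathbf P(x_i(Q)\ge s)\ge1/2$.

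*Proof:* Given $j\in Q$, we have $x_j(Q)=1+Z$, where $Z$ is a sum of independent indicators with total mean $w=p(\mathcal A_j)-p_j$. Thus
$$\mathbf E\frac1{1+Z}=\int_0^1\mathbf Ez^Z\,dz\le\int_0^1e^{-(1-z)w}dz\le\frac2{1+w}\le\frac2{\max\{p(\mathcal A_j),1\}}.$$
For $x\ge1$, $\phi_s(x)$ is a concave nondecreasing function of $1/x$, so Jensen's inequality gives the first claim.

The variance of $x_i(Q)$ is at most its mean. By Chebyshev's inequality, $x_i(Q)$ falls below half its mean with probability at most $4/p(\mathcal A_i)\le1/2$. ■

### B. Properties of the Graph Parameters

**Lemma 3 (Rounding):** Let $v>0$ and $\kappa\ge1$. Let $g\in[0,1]^{\mathcal V}$ be random, with $\mathbf E[g_j\phi_v(g(\mathcal A_j))]\le\kappa$ for all $j$. Then, for $s=v/(192\kappa)$, one $s$-design serves every $i$ with $\mathbf P(g(\mathcal A_i)\ge v/4)\ge1/4$.

*Proof:* If $s\le1$, take $Q=\mathcal V$. Otherwise put $\theta=1/(6\kappa)$ and $s'=4s=\theta v/8$. Draw $g$, and then include each $j$ independently with probability $\theta g_j$.

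We have $\phi_{2s'}(\theta y)\le\phi_{2s'/\theta}(y)\le\phi_v(y)$ for all $y\ge0$. By Lemma 2, the $s'$-load of this team is at most $\theta\kappa=1/6$.

If $g(\mathcal A_i)\ge v/4$, then $\theta g(\mathcal A_i)\ge2s'\ge8$. Hence each $i$ in the statement has $x_i\ge s'$ with probability at least $1/8$. The union of six independent copies has load at most 1, and $1-(7/8)^6>1/2$. ■

**Lemma 4:** The inequalities (8) hold.

*Proof:* The left inequality is Lemma 3 with a deterministic $g$, $v=\tau_i$ and $\kappa=1$.

For the right one, write $\sigma=\sigma_i$. Take a $\sigma$-design $Q$ serving $i$, and let $q_j=\mathbf P(j\in Q)$. Then $q(\mathcal A_i)\ge\sigma/2$. With $I=\mathbb 1(j\in Q)$ and $\phi=\phi_\sigma(x_j(Q))$, Hölder's inequality gives
$$q_j^3\le(\mathbf E[I\phi])^2\,\mathbf E[I\phi^{-2}]\le \frac{q_j}{M^2}+\frac{q(\mathcal A_j)}\sigma. \tag{9}$$

Fix $s>\tau_i$ and put $m=\min\{M,\sqrt s\}$. By Brouwer's theorem, some $p\in[0,1]^{\mathcal V}$ satisfies $p_j=\min\{1,1/\phi_s(p(\mathcal A_j))\}$ for all $j$. Definition (3) forces $p(\mathcal A_i)<s$. For $j\in\mathcal A_i$ it follows that $p_j=\max\{1/m,\sqrt{p(\mathcal A_j)/s}\}$. Therefore
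$$p_j\ge1/m,\qquad p(\mathcal A_j)\le sp_j^2,\qquad \sigma\le N_i\le ms.$$

Let $K$ be the maximum of $q_j/p_j^{2/3}$ over $\mathcal A_i$, and let $j$ attain it. Since $p_l^{2/3}\le m^{1/3}p_l$ on $\mathcal A_i$, we have $q(\mathcal A_j)\le Km^{1/3}sp_j^2$. Dividing (9) by $Kp_j^2$ gives
$$K^2\le m^{-2/3}+m^{1/3}s/\sigma\le2m^{1/3}s/\sigma.$$
By Hölder's inequality again, $\sigma/2\le K\sum_{l\in\mathcal A_i}p_l^{2/3}\le KN_i^{1/3}s^{2/3}$. Combining the two bounds,
$$(\sigma/s)^3\le8\big(m(N_i/s)^2\big)^{1/3}.$$
Finally, $m(N_i/s)^2\le m^2N_i/s\le\min\{M^3,N_i\}$. Let $s$ decrease to $\tau_i$. ■

*Proof of Proposition 1:* a) Take $Q=\mathcal A_i$ in (2) and its indicator vector in (3).

In b) and c), every $s\le N_i$ satisfies $s\le M^2$, so $\phi_s(x)=\sqrt{s/x}$ for $x\ge1$.

b) In an $s$-design serving $i$, a member of a component of size $c$ belongs to $Q$ with probability at most $\sqrt{c/s}$. Hence $s/2\le1+W^{3/2}/\sqrt s$, which gives $s\le4W$.

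Conversely, put $s=W/4$ and include each whole component independently with probability $\min\{1,\sqrt{c_h/s}\}$. This is an $s$-design. If some $c_h\ge s$, it serves $i$. Otherwise $x_i(Q)$ has mean $8s$ and variance at most $8s^2$, so the design serves $i$ by Chebyshev's inequality.

c) Take an $s$-design $Q$ serving $i$. For $0\le r\le D$, let $Z_r$ count the members of $Q\cap\mathcal A_i$ whose longest incoming path has fewer than $r$ edges. Then $Z_0=0$ and $x_i(Q)\le1+Z_D$. An agent counted in $Z_{r+1}-Z_r$ has $x_j(Q)\le1+Z_r$.

Set $w_0=1$ and $w_{r+1}=w_r+4DN_i\sqrt{w_r/s}$. The load condition gives
$$\mathbf E\big[(Z_{r+1}-Z_r)\mathbb 1(1+Z_r\le w_r)\big]\le N_i\sqrt{w_r/s}.$$
By Markov's inequality and a union bound, $1+Z_D\le w_D$ with probability at least $3/4$. Hence $w_D\ge s$.

Put $K=5DN_i/s$. While $w_r<s$, we have $w_{r+1}\le K\sqrt{sw_r}$. At the first index $r\le D$ with $w_r\ge s$, induction gives $K^{-2}\le w_r/(K^2s)\le(K^2s)^{-2^{-r}}$. Thus $s\le K^{2^{D+1}-2}$, which rearranges to $s\le(5DN_i)^\gamma$.

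For the layered graph, let $s=n^\gamma$ and $\lambda=n/s$. Give layer $r$ the value $p^{(r)}=\lambda^{1-2^{D+1-r}}$, and put $p_i=0$. Then $p^{(1)}=s^{-1/2}$, $s(p^{(r+1)})^2=np^{(r)}$ and $np^{(D)}=s$. So $\tau_i\ge s$, and (8) applies. ■

### C. Simple Update Properties

**Lemma 5:** Fix $i$ with $T>\max\{M,N_i\}$. With probability at least $1-3T^{-3}$, the following hold for all $j\in\mathcal A_i$, all arms $k$, and all $M<t\le T$.

a) $\mu_k\le U_{j,k}(t)\le\mu_k+4\sqrt{L/n_{j,k}(t)}$ and $\mu_1-4\sqrt{L/n_{j,1}(t)}\le b_j(t)\le\mu_1$.

b) If $l\in\mathcal A_j$ and $t+N_i\le t'\le T$, then at time $t'$ agent $j$ holds the records of all pulls made by $l$ before round $t$. Moreover, $U_{j,k}(t')\le U_{l,k}(t)$ and $b_j(t')\ge b_l(t)$.

*Proof:* The tags in $\mathcal A_i$ are distinct except with probability at most $T^{-3}$. Part b) then follows because shortest paths in $\mathcal A_i$ have fewer than $N_i$ edges.

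Fix $j,k,t$. The set of (agent, round) pairs whose records can reach $j$ by time $t$ is deterministic. List chronologically the rewards of arm $k$ obtained at these pairs. After centering and padding with zeros, they are martingale differences in $[-\mu_k,1-\mu_k]$.

By Lemma 1a), the sum of the first $n$ of them exceeds $2\sqrt{Ln}$ in absolute value with probability at most $2T^{-8}$. There are at most $T^5$ choices of $j,k,t$ and $n\le T^2$. Outside the union of these events, every confidence interval in (4) and (5) is valid, and a) follows by induction on $t$. ■

### D. Key Lemmas

The first key lemma turns lightly loaded teams into a regret bound.

**Lemma 6 (From Teams to Regret):** Fix $i$ with $T>\max\{M,N_i\}$, and let $s\ge1$. Fix a list index for each $j\in\mathcal A_i$, let $S_j$ be that list, and put $Q_k=\{j\in\mathcal A_i:k\in S_j\}$. Suppose that:

- the teams $Q_1,\dots,Q_M$ are independent;
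- each has $s$-load at most $6L$ at every agent;
- $\mathbf P(x_i(Q_k)<s)\le T^{-3}$ for every $k$.

Then (6) holds with $s$ in place of $s_i$.

*Proof:* Write $x_{j,k}=x_j(Q_k)$, and set
$$\epsilon_r=4\sqrt{L/(2^rs)},\qquad z_r=\lceil32L(1+H\epsilon_r)\rceil.$$

*Step 1: Few arms compete on each list.* Define
$$F_{j,r}=\Big\{k\in S_j:\ \Delta_k\le\epsilon_r\big(1+\sqrt{s/x_{j,k}}\big)\Big\}.$$
If $k\in F_{j,r}$ and $\Delta_k>2\epsilon_r$, then $\phi_s(x_{j,k})\ge\min\{M,\Delta_k/(2\epsilon_r)\}$. So for every $k\ge2$,
$$\mathbb 1(k\in F_{j,r})\le\frac{2\epsilon_r}{\Delta_k}+\mathbb 1(j\in Q_k)\,\phi_s(x_{j,k})\Big(\frac{2\epsilon_r}{\Delta_k}+\frac1M\Big).$$
Taking expectations and summing,
$$\mathbf E|F_{j,r}|\le1+2H\epsilon_r+6L(2H\epsilon_r+1)\le14L(1+H\epsilon_r).$$
The events $k\in F_{j,r}$ are independent over $k$. By Lemma 1b), $|F_{j,r}|\le z_r$ except with probability at most $T^{-4}$.

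We now work on the event that the conclusions of Lemma 5 hold, that $x_{i,k}\ge s$ for all $k$, and that $|F_{j,r}|\le z_r$ for all $j\in\mathcal A_i$ and $0\le r<L$. Its complement has probability $O(T^{-2})$ and contributes $O(1)$ to the regret.

*Step 2: Teams double their samples.* Call arm $k$ *$r$-open* at $j$ at time $t$ if
$$U_{j,k}(t)\ge\max\{b_j(t),\mu_1-\epsilon_r\}.$$
By (4) and (5), such an arm was also $r$-open at $j$ at all earlier times. Set
$$t_0=M+1,\qquad t_{r+1}=t_r+N_i+L(L+1)2^{r+1}z_r.$$
We prove the following by induction, for all $r$ with $t_r\le T$. Note that $t_r\le T$ implies $r\le L$.

$(P_r)$: For every $j\in\mathcal A_i$, each arm of $S_j$ that is $r$-open at $j$ at time $t_r$ has been pulled by $j$ at least $2^r$ times before round $t_r$.

The initialization gives $(P_0)$. Assume $(P_r)$, and let $k$ be $r$-open at $j$ at a time $t\ge t_r+N_i$. By Lemma 5b), $k$ was $r$-open at time $t_r$ at every agent of $Q_k\cap\mathcal A_j$, and their records have reached $j$. Therefore
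$$n_{j,k}(t)\ge2^rx_{j,k}. \tag{10}$$
If also $k\in S_j$, Lemma 5a) gives
$$\mu_1-\epsilon_r\le U_{j,k}(t)\le\mu_k+\epsilon_r\sqrt{s/x_{j,k}},$$
so $k\in F_{j,r}$.

Suppose that $t_{r+1}\le T$ and $(P_{r+1})$ fails for some $j$ and $k$. In rounds $t_r+N_i,\dots,t_{r+1}-1$, agent $j$ visits list $S_j$ with quota $2^{r+1}$ exactly $2^{r+1}z_r$ times. At each visit, $k$ is eligible and $r$-open.

The arm actually pulled is eligible and has an upper bound at least as large. It is therefore $r$-open too, and lies in $F_{j,r}$. But each of the at most $z_r$ arms of $F_{j,r}$ can be pulled at most $2^{r+1}-1$ times at these visits. This contradiction proves $(P_{r+1})$.

*Step 3: Regret.* Let $t_r+N_i\le t\le T$. Arm 1 is always $r$-open by Lemma 5a). So (10) and $x_{i,1}\ge s$ give $b_i(t)\ge\mu_1-\epsilon_r$.

Every arm $k$ active at $i$ is then $r$-open, and (10) gives $U_{i,k}(t)\le\mu_k+\epsilon_r$. Hence $\Delta_k\le2\epsilon_r$. Since arm 1 is active, agent $i$ pulls only active arms.

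Consider the rounds in $[t_r+N_i,\,t_{r+1}+N_i)$ up to $T$. They cost nothing if $2\epsilon_r<\Delta_2$. Otherwise $1\le H\Delta_2\le2H\epsilon_r$, so $z_r\le CLH\epsilon_r$, and they cost at most
$$N_i+2\epsilon_rL(L+1)2^{r+1}z_r\le N_i+CL^3H\,2^r\epsilon_r^2\le N_i+CL^4H/s.$$
Sum over $r\le L$ and add $M+N_i$ for the initial rounds. ■

The second key lemma extracts a fractional team from an arbitrary algorithm.

**Lemma 7 (From Regret to Teams):** Let $u,B\ge1$ satisfy (7), and put $\kappa=7\log M$. There are a random Bernoulli instance with a unique best arm, a time $t^*\le T$, and a number $v\ge u/(C\log^2M)$, all depending only on $M,u,B$, with the following property.

Run any algorithm on any graph, and let $g_j$ be the fraction of the first $t^*$ rounds in which $j$ pulls the best arm. Then:

a) $\mathbf E[g_j\phi_v(g(\mathcal A_j))]\le\kappa$ for every agent $j$;

b) $\mathbf P(g(\mathcal A_i)\ge v/4)\ge1/4$ for every agent $i$ that has speed-up $u$ with remainder $B$ on Bernoulli instances.

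*Proof:* In this proof the arms are not ordered by their means.

*Step 1: The instance.* Let $J$ be the largest integer with $2^{J+1}-2\le M$. Then $J\ge1$ and $2^J\le M\le2^{J+2}$. Set
$$\Delta=\frac1{4MuB},\qquad t^*=\Big\lceil\frac{8(J+3)}{u\Delta^2}\Big\rceil,\qquad v=\frac1{1800\,\Delta^2t^*\ln(8M)}.$$
Then $t^*\le T$ by (7), and $v\ge u/(C\log^2M)$.

An arm of *level* $r\in\{1,\dots,J\}$ has mean $1/2-2^r\Delta\ge1/4$. Put $\pi_r=2^r/M$ for $r<J$, and give the remaining probability to $\pi_J$, so that $\pi_J\ge2^J/M$. Consider three kinds of laws.

- Under $\mathbf P_0$, the levels of all arms are independent with law $\pi$.
- $\mathbf P_{k,r}$ is $\mathbf P_0$ conditioned on arm $k$ having level $r$.
- Under $\mathbf P_k$, arm $k$ has mean $1/2$ and the other arms are as under $\mathbf P_0$.

The random instance is $\mathbf P=\frac1M\sum_k\mathbf P_k$. All its nonzero gaps are at least $2\Delta$, and
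$$\mathbf EH\le\sum_{r=1}^J\frac{M\pi_r}{2^r\Delta}\le\frac{J+3}\Delta. \tag{11}$$

*Step 2: Change of measure.* We claim that for all $j$ and $1\le r\le J$,
$$\mathbf E\big[g_j\mathbb 1(g(\mathcal A_j)\le v4^{-r})\big]\le\tfrac54\,2^{-r}. \tag{12}$$
Put $\delta=2^r\Delta\le1/4$ and $\beta=t^*v4^{-r}=1/(1800\,\delta^2\ln(8M))$. Over the first $t^*$ rounds, let $G_k$ be the fraction of rounds in which $j$ pulls $k$, and let $X_k$ be the total number of pulls of $k$ by $\mathcal A_j$.

No edge enters $\mathcal A_j$. So $G_k$ and $X_k$ are determined by the seed, the private coins, and the rewards observed within $\mathcal A_j$. On these data, together with the levels of the other arms, the log-likelihood ratio of $\mathbf P_k$ to $\mathbf P_{k,r}$ is a sum of $X_k$ terms, one for each pull of $k$.

Under $\mathbf P_k$, these are the initial terms of an i.i.d. sequence uniform on $\{-\ln(1-2\delta),-\ln(1+2\delta)\}$. Each term has mean in $[0,3\delta^2]$ and range at most $6\delta$. By Lemma 1a), the centered partial sums up to index $\beta$ stay below $1/10$, except with probability at most
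$$\exp\big(-1/(1800\,\delta^2\beta)\big)=1/(8M).$$
Outside this exception, on $\{X_k\le\beta\}$ the likelihood ratio is at most $e^{1/10+3\delta^2\beta}\le9/8$. Hence
$$\mathbf E_k[G_k\mathbb 1(X_k\le\beta)]\le\tfrac98\,\mathbf E_{k,r}G_k+\frac1{8M}\le\frac{9}{8\pi_r}\mathbf E_0G_k+\frac1{8M}.$$
Average over $k$. Since $\sum_kG_k=1$, $M\pi_r\ge2^r$ and $M\ge2^r$, we obtain (12).

*Step 3: Conclusions.* For every $y\ge0$,
$$\phi_v(y)\le2+\sum_{r=1}^J2^{r+2}\,\mathbb 1(y\le v4^{-r}).$$
Indeed, $\phi_v(y)\le2$ if $y>v/4$. Otherwise let $r$ be the largest index whose indicator is 1. If $r<J$, then $\phi_v(y)\le2^{r+1}$. If $r=J$, then $\phi_v(y)\le M\le2^{J+2}$. Together with (12), this bounds the expectation in a) by $2+5J\le\kappa$.

For b), combine (1) and (11):
$$2\Delta t^*\,\mathbf E[1-g_i]\le\frac{J+3}{u\Delta}+B\le\frac{2(J+3)}{u\Delta}.$$
So $\mathbf E[1-g_i]\le1/8$. By (12) with $r=1$,
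$$\mathbf P(g(\mathcal A_i)\le v/4)\le\mathbf E[1-g_i]+\tfrac58\le\tfrac34.\qquad■$$

### E. Proofs of Main Theorems

The bound (6) is trivial if $T\le\max\{M,N_i\}$. We assume the contrary in the proofs of Theorems 1 and 3.

*Proof of Theorem 1:* Fix $i$, and select at every ancestor the list with index $a=\log s_i$. Each $Q_k$ is the union of $3L$ independent copies of the $s_i$-design, restricted to $\mathcal A_i$. Its load is at most $3L$, and $\mathbf P(x_i(Q_k)<s_i)\le2^{-3L}\le T^{-3}$. Apply Lemma 6. ■

*Proof of Theorem 2:* Apply Lemma 3 to the vector $g$ of Lemma 7. The resulting design serves all of $\mathcal I$, at $s=v/(192\kappa)\ge u/(C\log^3M)$. ■

*Proof of Corollary 1:* For the lower estimate, use a design attaining $\sigma_i$ at the largest power of two not exceeding $\sigma_i$, and apply Theorem 1. If that power is 1, the team $\mathcal V$ suffices.

For the upper estimate, let $C_0$ be the constant of Theorem 2 and put $u=2C_0\sigma_i\log^3M$. Condition (7) holds because $\sigma_i\le N$. A speed-up of at least $u$ would give a $2\sigma_i$-design serving $i$, contradicting (2). ■

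*Proof of Theorem 3:* Lemma 4 proves (8). For the regret bound, fix $i$. If $\tau_i<8$, apply Lemma 6 with $s=1$ and the lists of index 0, which contain all arms.

Otherwise let $p$ attain (3). Raising all entries below $1/M$ to $1/M$ preserves the constraints. Choose integers $a_j$ with $p_j\le2^{-a_j}<2p_j$, so that $0\le a_j\le L$, and put $s=\tau_i/2$.

By Lemma 2, the team containing each $j$ independently with probability $2^{-a_j}$ has $s$-load at most 2, and has $x_i\ge s$ with probability at least $1/2$. Select list $a_j$ at agent $j$. The resulting $Q_k$ are independent, and each is distributed as the union of $3L$ independent copies of this team, restricted to $\mathcal A_i$. Lemma 6 applies.

The indices $a_j$ occur only in the analysis, so the same algorithm gives the bound for every $i$. ■

*Proof of Theorem 4:* There are $n^8$ blocks, each with $n^4$ sources and $n^4$ relays. Choose $n^5$ blocks uniformly. Let $Q$ contain all their relays, and $n^3$ uniformly chosen sources from each of them. Put $s=n^9=M^{9/4}$.

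A source belongs to $Q$ with probability $n^{-4}=1/M$, so its load is at most 1. A relay belongs to $Q$ with probability $n^{-3}$, and then $x_j(Q)>n^3$. Its load is at most $n^{-3}\sqrt{n^9/n^3}=1$. Since $|Q|\ge n^9$, this is an $s$-design serving the sink.

For the impossibility claim, draw the partition uniformly, and run the algorithm on the random instance of Lemma 7. The lemma holds for each partition, and hence on average. It suffices to prove $v\le CM^2\log^{3/2}M$, so assume $v\ge M^2$.

A source $l$ has $g(\mathcal A_l)\le1$, so $\phi_v(g(\mathcal A_l))=M$. Lemma 7a) gives $\mathbf Eg_l\le\kappa/M$. By Markov's inequality, the event
$$E=\Big\{\sum_{l\text{ source}}g_l\le8\kappa M^2\Big\}$$
has probability at least $7/8$.

The sources hear nobody, and their rules do not depend on the partition. Their values $g_l$ are therefore jointly independent of it. Condition on these values, with $E$ holding. The sum of the $g_l$ over a given block is then the sum of a uniform sample without replacement, with mean at most $8\kappa$.

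Put $y=1+16\kappa+\ln M$. By Lemma 1b), a relay $j$ has $g(\mathcal A_j)\le y$ except with conditional probability at most $1/M$. When $g(\mathcal A_j)\le y$, we have $\phi_v(g(\mathcal A_j))\ge M/\sqrt y$. Lemma 7a) now gives
$$\mathbf E[g_j\mathbb 1(E)]\le(\kappa\sqrt y+1)/M.$$
Summing over the sink, the sources and the $M^3$ relays,
$$\mathbf E[g(\mathcal A_i)\mathbb 1(E)]\le1+8\kappa M^2+(\kappa\sqrt y+1)M^2\le CM^2\log^{3/2}M.$$
By Lemma 7b), the left side is at least $(\frac14-\frac18)\frac v4$. This bounds $v$, and $u\le Cv\log^2M$ completes the proof. ■

*Proof of Corollary 2:* Take one set of $M^3$ sources. For every partition, attach a separate set of relays and a separate sink. The ancestors of each sink form a block graph. Restricting any algorithm to these ancestor sets gives one algorithm per partition, all with the same source rules. Theorem 4 applies. ■

## IV. Conclusion

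For polynomially large horizons, a packing condition on ancestor sets determines, up to logarithmic factors, the speed-ups that a fixed directed graph permits. Up to the same factors, full decentralization costs nothing on strongly connected graphs, while its worst-case cost on general directed graphs lies between $N^{1/12}$ and $N^{1/9}$.

We have not determined the exact exponent in this range or optimized the logarithmic factors. List-UCB also floods raw samples, and it remains open whether short messages suffice for the same speed-ups.
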